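# Learning Compressible Strings from an Oracle with Permanent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary string $S$ of known length $n$ is to be recovered by asking which words occur in it. Fici, Prezza and Venturini proved that $O(\tau)$ such queries suffice when a given compressor encodes $S$ in $\tau$ bits, and they proposed to study oracles that make mistakes. We consider *permanent* mistakes, for which repeating a query is useless.

Suppose that each answer is wrong independently with probability at most $\frac12-\varepsilon$. For fixed $\varepsilon,\delta>0$ and large $n$, we give a randomized algorithm that, given the compressor and the bound $\tau$, still asks only $O(\tau)$ queries in expectation. It fails with probability at most $\delta$ plus an unavoidable term that is exponentially small in the least period of $S$. The hidden constant is $2^{O(1/\varepsilon^2)}$, and $2^{\Omega(1/\varepsilon^2)}$ queries can be necessary. If instead an adversary falsifies $f$ answers in advance, then $O(\tau)+2^{O(\sqrt f)}$ expected queries suffice, provided that the least period exceeds $f+1$ and $n/f$ is large enough. Here $2^{\Omega(\sqrt f)}$ queries can be necessary.

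These two algorithms are not time-efficient. For random errors and fixed $\varepsilon,\delta$, we also give a polynomial-time algorithm with the same failure bound that asks $g^{1+o(1)}\log^2 n$ queries, given a bound $g$ on the size of a straight-line program for $S$.

## 1. Introduction

Motivated by sequencing by hybridization, Skiena and Sundaram [1] asked how many adaptive questions of the form "Does $w$ occur in $S$?" are needed to determine a string $S$. For length $n$ and alphabet size $\sigma$, the answer is $\Theta(\sigma n)$. Later work refined the upper bound [2, 3] and treated periodic and nearly periodic strings [4].

Fici, Prezza and Venturini [5] tied the problem to data compression. For every compressor $\mathcal C$, a binary string of known length can be recovered with $O(|\mathcal C(S)|)$ queries. Conversely, the answers received by a deterministic reconstruction algorithm form an encoding of $S$. They also gave a fast algorithm asking $O(\sigma g\log n)$ queries, where $g$ is the size of a smallest straight-line program for $S$. These results need a truthful oracle, and the conclusions of [5] propose the study of one that errs with some probability.

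If errors are drawn afresh at every call, they can be removed by repetition; see [6] for sharper methods. However, a probe that hybridizes badly, or a word on which a hash-based index fails, may give the same wrong answer every time. Permanent errors have been studied in learning theory [7, 8] and in sorting [9]. For sequencing by hybridization there are heuristics for the interactive setting [10] and guarantees for random targets [11]. We know of no earlier $O(n)$ bound for worst-case strings under permanent noise, nor of any bound in terms of compressed size.

### 1.1. Our approach to the problem

Our main result, Theorem 6, says that the equivalence between reconstruction and compression on the binary alphabet survives permanent random errors at every fixed rate below $\frac12$. The only exceptions are strings with a very short period, which no algorithm can reliably tell apart from their shifts. In particular, $O(n)$ expected queries suffice with no assumption on compressibility. Theorem 7 treats adversarial errors. Theorem 8 shows that the exponents $1/\varepsilon^2$ and $\sqrt f$ in these bounds are optimal up to constant factors. Theorem 9 is a polynomial-time algorithm for grammar-compressed strings.

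The difficulty is that a word has no equivalent that could be asked in its place. Its substrings certify less than the word itself, and its extensions have to be guessed. We exploit a mismatch between two exponents. Guessing $O(h)$ letters around a word takes $2^{O(h)}$ attempts, but a correct guess yields $h^2$ distinct substrings of $S$. A majority vote among them errs with probability $\exp(-\Omega(h^2))$.

From such votes we build a step that either refutes a word or certifies a longer one. Applied to the longest word that probably occurs in $S$, this step halves the set of candidates whatever its outcome. If the algorithm returns to the same word, it increases $h$, and the quadratic exponent pays for all such repetitions.

The halving strategy comes from [1, 5]. We measure progress by entropy, as in Bayesian noisy search [12], and pass from distributions to individual strings by the minimax theorem, as in [13].

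### 1.2. Preliminary definitions

All words are binary and logarithms are in base 2. The length $n$ of $S$ is known. A *compressor* is a computable injective map $\mathcal C:\{0,1\}^+\to\{0,1\}^+$. We put $k(S)=\min(|\mathcal C(S)|,n)$. Injectivity gives $\sum_{S\in\{0,1\}^n}4^{-k(S)}\le2$. By Gibbs' inequality, the entropy of any random $S$ therefore satisfies
$$\mathrm H(S)\le 2\,\mathbb E\,k(S)+1\le 3\,\mathbb E\,k(S).\tag{1}$$

The oracle fixes one answer for each word before the algorithm starts. It is *$\varepsilon$-noisy*, where $0<\varepsilon<\frac12$, if the answers are wrong independently, the answer for $w$ with probability $p_w\le\frac12-\varepsilon$. The numbers $p_w$ are unknown and may depend on $S$. It is *$f$-lying* if it is wrong on an arbitrary set of at most $f$ words. For an $\varepsilon$-noisy oracle, Hoeffding's inequality shows that at least half of $m$ fixed distinct words are answered wrongly with probability at most $\exp(-2\varepsilon^2m)$.

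An integer $\pi\ge1$ is a *period* of $w$ if $w[i]=w[i+\pi]$ whenever both sides are defined. The least period is $\operatorname{per}(w)$. The distance between two occurrences of $w$ is a period of $w$. We use three standard facts.

* **(P1)** If two substrings with period $\pi$ overlap in at least $\pi$ positions, their union has period $\pi$.
* **(P2)** If $w$ has period $\pi'$ and contains a substring of length at least $\pi+\pi'$ with period $\pi$, then $w$ has period $\pi$. Indeed, that substring has period $\gcd(\pi,\pi')$ by the theorem of Fine and Wilf [14], and any $\pi'$ consecutive letters determine $w$.
* **(P3)** Continue $w$ in both directions with period $\pi=\operatorname{per}(w)$. A substring of length at least $\pi$ of this infinite word determines its starting position modulo $\pi$, which we call its *phase*.

Finally, for $\pi=\operatorname{per}(S)$ we write
$$\eta(S)=(\pi-1)\exp\bigl(-4\varepsilon^2(\pi-1)\bigr).$$

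## 2. Universal string reconstruction with permanent errors

In this section we first construct the votes. We then use them to find almost all of $S$, and finally recover its two ends. The section closes with the lower bounds.

### Tests

**Lemma 1.** *There is a constant $c$ such that, for every $h\ge1$ and every word $v$, one can construct a family $\mathcal T_h(v)$ of sets of $h^2$ distinct words with the following properties.*

1. *Every word in every $T\in\mathcal T_h(v)$ contains $v$.*
2. *If an occurrence of $v$ in a string $Z$ has at least $h$ letters on one side and at least $4h^2$ on the other, then some $T\in\mathcal T_h(v)$ consists of substrings of $Z$.*
3. *We have $|\mathcal T_h(v)|\le2^{ch}$. For every word $w$, there are at most $2^{ch}$ pairs $(v,T)$ with $w\in T\in\mathcal T_h(v)$.*

*Proof.* Let $z$ be a word with no period at most $h$, and let $|x|=|x'|=h-1$. A *square around $z$* is the set of all words formed by a suffix of $x$, then $z$, then a prefix of $x'$. These $h^2$ words are distinct, since otherwise $z$ would have two occurrences at distance less than $h$.

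For each $y\in\{0,1\}^{2h}$, put $z=vy$. If $\operatorname{per}(z)>h$, include all squares around $z$. Otherwise, let $z_j$ be $z$ continued to the right by $j$ letters with period $\pi=\operatorname{per}(z)$, and include the set $\{z_0,\dots,z_{h^2-1}\}$. In this case also include, for each $0\le j<h^2-1$, all squares around $z_ja$, where $a$ is the letter that breaks the period $\pi$. By (P2), $z_ja$ has no period at most $h$. Finally, include the sets given by the mirror image of this construction.

Property 1 is clear. For property 2, suppose that the larger margin is on the right, and read $y$, the first break of the period, $x$ and $x'$ from $Z$. This uses at most $h-1$ letters on the left and at most $2h+(h^2-1)+(h-1)\le4h^2$ on the right.

There are $2^{O(h)}$ sets for each $v$. Each of their words extends $v$ by at most $4h^2$ letters on each side, so a word $w$ arises from at most $(4h^2+1)^2$ words $v$. This proves property 3. ∎

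For example, take $h=2$ and $v=0$. The choice $y=1101$, $x=1$, $x'=0$ gives the square $\{01101,\,101101,\,011010,\,1011010\}$. The choice $y=1010$ gives, among others, the set $\{01010,\,010101,\,0101010,\,01010101\}$.

A pair $(v,T)$ with $T\in\mathcal T_h(v)$ is a *test of level $h$ for $v$*. It *passes* if more than half of its words are answered positively. It is *wrong* if at least half of them are answered incorrectly. A test that is not wrong passes if all its words occur in $S$, and fails if $v$ does not occur.

For a run of an algorithm, let $Q$ be the number of queries. Let $X_h$ be the number of wrong tests of level $h$ that contain a queried word. The next lemma says that adaptivity is of little help in finding wrong tests.

**Lemma 2.** *With an $\varepsilon$-noisy oracle, every algorithm satisfies*
$$\mathbb E X_h\le2^{ch}\exp(-2\varepsilon^2h^2)\,\mathbb EQ.$$

*Proof.* Fix $S$ and a test $(v,T)$. Whether the algorithm ever queries a word of $T$ is determined by its coins and by the answers outside $T$. This event is therefore independent of the test being wrong, which has probability at most $\exp(-2\varepsilon^2h^2)$. Now sum over all tests, noting that at most $2^{ch}Q$ of them contain a queried word. ∎

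### Halving with unreliable answers

A *right $h$-shift* of $u$ is obtained by appending any $h+1$ letters and then deleting the first $h$ letters. Left $h$-shifts are symmetric. Every shift has length $|u|+1$, and a given word is an $h$-shift of at most $2^{h+1}$ words.

The *probe* $(u,h)$ queries all tests of level $h$ for all $h$-shifts of $u$. This takes $2^{O(h)}$ queries. If some shift has a passing test, the *verdict* of the probe is "$v$ occurs in $S$" for the first such shift $v$. Otherwise the verdict is "$u$ does not occur in $S$".

**Lemma 3.** *If an occurrence of $u$ in $S$ is followed by at least $6h^2$ letters, then some right $h$-shift of $u$ has a test of level $h$ consisting of substrings of $S$. The symmetric statement holds on the left. Consequently, if $|u|\le n-12h^2$ and the probe $(u,h)$ contains no wrong test, then its verdict is true.*

*Proof.* Append the $h+1$ letters that follow the occurrence. The resulting shift has at least $h$ letters on its left and at least $6h^2-h-1\ge4h^2$ on its right, so Lemma 1 applies.

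For the last claim, a verdict "$v$ occurs" is true because a test for $v$ passes and is not wrong. If $u$ occurs, it has at least $6h^2$ letters on one side, so some test passes and the other verdict is not given. ∎

The following lemma makes no assumption on the errors.

**Lemma 4.** *There is a constant $c_1$ with the following property. Let $1\le b\le t$ and $n>20t^2$, and fix any joint distribution of $S$ and the oracle's answers. Some deterministic algorithm, querying only words of length at most $n$, outputs a substring of $S$ of length $n-20t^2$ with probability at least $1-3\,\mathbb EX_t$, and satisfies*
$$\mathbb EQ\le2^{c_1b}\,\mathrm H(S)+2t^2+\sum_{h=b}^t2^{c_1h}\,\mathbb EX_h.\tag{2}$$

*Proof.* Call a word *likely* if, conditioned on the answers received so far, it occurs in $S$ with probability greater than $\frac12$. The empty word is always likely. Put $m=n-12t^2$. At each step, let $u$ be the lexicographically first among the longest likely words of length at most $m$.

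* If $|u|<m$, run the probe $(u,h)$ for the least $h\in[b,t]$ for which it has not been run before. Give up if there is no such $h$.
* If $|u|=m$, give up if $u$ has been verified before. Otherwise *verify* it as follows. Let $u^\circ$ be $u$ with $4t^2$ letters removed from each end. By Lemma 1 with $Z=u$, some test of level $t$ for $u^\circ$ consists of substrings of $u$. Query the first such test. If it passes, output $u^\circ$ and stop.

No step is repeated, so the algorithm terminates. The choice of $u$ has the following consequence.

$(*)$ *When $|u|<m$, every possible verdict of a probe at $u$ has conditional probability at most $\frac12$ of being true.*

Let $N_h$ be the number of probes run at level $h$. Let $W_h$ be the number of those that contain a wrong test, so that $W_h\le2^{h+1}X_h$.

*Probes above level $b$.* When $(u,h)$ is run with $h>b$, the verdict of $(u,h-1)$ is already known. By $(*)$, it is false with conditional probability at least $\frac12$. In that case $(u,h-1)$ contains a wrong test, by Lemma 3. Each probe is run only once, so summing over the steps gives
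$$\mathbb EN_h\le2\,\mathbb EW_{h-1}\qquad(b<h\le t).$$

*Probes at level $b$.* Condition on the history before such a probe. Let $Y$ be its verdict and $\rho$ the probability that $Y$ is false. Put $\phi(s,y)=\frac32$ if the verdict $y$ is true of the string $s$, and $\phi(s,y)=\frac12$ otherwise. By $(*)$,
$$\sum_{s,y}\Pr[S=s]\Pr[Y=y]\,\phi(s,y)\le1.$$
Gibbs' inequality then bounds the mutual information:
$$I(S;Y)\ge\mathbb E\log\phi(S,Y)=(1-\rho)\log\tfrac32-\rho\ge\tfrac12-2\rho.$$
By the chain rule, the expected sum of these quantities over the run is at most $\mathrm H(S)$. By Lemma 3, the expected sum of the numbers $\rho$ is at most $\mathbb EW_b$. Hence
$$\mathbb EN_b\le2\,\mathrm H(S)+4\,\mathbb EW_b.$$

*Verifications.* Only likely words are verified. The expected number of verifications is thus at most twice the expected number of verified words that do occur in $S$. There is at most one such word if $X_t=0$, because its verification ends the run. There are at most $12t^2+1$ in any case. So verifications cost at most $2t^2+24t^4\,\mathbb EX_t$ queries in expectation.

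Since a probe of level $h$ costs $2^{O(h)}$ queries, the three estimates give (2).

An incorrect output implies $X_t\ge1$. Whenever the algorithm gives up, $X_t\ge1$ has conditional probability at least $\frac12$. For $|u|<m$, this follows from $(*)$ applied to the verdict of $(u,t)$. For $|u|=m$, it holds because $u$ is likely although its test failed. The failure probability is therefore at most $3\Pr[X_t\ge1]\le3\,\mathbb EX_t$. ∎

### Recovering the two ends

**Lemma 5.** *Let $d\ge1$ and $n\ge13d$. There is a deterministic polynomial-time procedure that takes a word $u$, asks $O(d^2)$ queries, and has the following guarantees.*

1. *With an $\varepsilon$-noisy oracle, with probability at least $1-4(6d+1)^2\exp(-2\varepsilon^2d)-\eta(S)$, it returns $S$ simultaneously for all substrings $u$ of $S$ with $|u|\ge n-d$.*
2. *With an $f$-lying oracle, it returns $S$ for all such $u$ if $d>2f$ and $\operatorname{per}(S)>f+1$.*

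*Proof.* To *check* a right extension $wa$ by a letter $a$, query the $d$ words obtained by deleting its first $0,1,\dots,d-1$ letters, and take the majority. Left extensions are checked symmetrically.

Assume that fewer than half of the answers are wrong in every check in which $w$ is a substring of $S$ of length at least $n-6d$. There are at most $4(6d+1)^2$ such checks. The assumption thus fails with probability at most $4(6d+1)^2\exp(-2\varepsilon^2d)$ in case 1, and it always holds in case 2.

We may take $|u|=n-d$. Let $z$ be $u$ with $d$ letters removed from each end, and let $\pi=\operatorname{per}(z)$.

Suppose first that $\pi>3d$. Then $z$ occurs only once in $S$. If a substring $w$ contains $u$, the words in a check of an extension of $w$ either all occur or are all absent. So we can extend $u$ letter by letter to both ends of $S$, using $O(d)$ checks.

Suppose now that $\pi\le3d$. Fix an occurrence of $z$ and write $S=xry$, where $r$ is its maximal extension with period $\pi$. Every occurrence of a word with period $\pi$ and length at least $n-7d$ overlaps the fixed one in at least $n-10d\ge\pi$ positions. By (P1), it lies inside $r$.

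Let $z_1,\dots,z_\pi$ be the substrings of $z$ of length $n-6d$, one for each phase. Let $a_i$ be the letter that breaks the period after $z_i$. A word in the check of $z_ia_i$ can only end at the first letter of $y$. It does so exactly when $y$ is nonempty and $r$ ends with $z_i$. These $\pi$ checks therefore tell us whether $y$ is empty. If it is not, they give a substring $z_ia_i$ that still occurs only once after its first $d-1$ letters are deleted. Extending it letter by letter yields $y$. We find $x$ symmetrically. If $xy$ is nonempty, we now know the length, the period and one end of $r$, and hence we know $S$.

If $xy$ is empty, then $\operatorname{per}(S)=\pi$. Thus $S$ is one of the $\pi$ substrings $S_1,\dots,S_\pi$ of length $n$ of the periodic continuation of $z$, indexed by phase. Query all substrings of this continuation of lengths $n-j$, for $0\le j\le\pi-2$. Return an $S_i$ that disagrees with the fewest answers.

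By (P3), the substrings of $S_i$ of length $n-j$ are those of phases $i,\dots,i+j$ modulo $\pi$. For distinct $i$ these are distinct sets of equal size. So each $S_i\ne S$ differs from $S$ on at least $2(\pi-1)$ queried words, and it can be returned only if at least half of those are answered wrongly. In case 1, this happens for some $i$ with probability at most $\eta(S)$. In case 2, it is impossible. None of the excluded events depends on $u$.

If the answers lead the procedure outside the cases described, it stops once its $O(d^2)$ queries are spent. ∎

### The universal algorithms

**Theorem 6.** *There is a constant $C_0$ with the following property. Let $\mathcal C$ be a compressor, $1\le\tau\le n$, $0<\delta<1$, and $n\ge C_0\,\varepsilon^{-4}\log(2\tau/\delta)$. There is a randomized algorithm that, for every $S\in\{0,1\}^n$ with $k(S)\le\tau$ and every $\varepsilon$-noisy oracle, asks*
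$$2^{O(1/\varepsilon^2)}\bigl(k(S)+\log^2(2\tau/\delta)\bigr)$$
*queries in expectation and returns $S$ with probability at least $1-\delta-\eta(S)$.*

For fixed $\varepsilon$ and $\delta$, the bound is $O(\tau)$. If no bound on the compressed size is available, the choice $\tau=n$ gives $O(k(S)+\log^2n)$ for every string.

*Proof.* For a sufficiently large absolute constant $C$, put
$$b=\lceil C\varepsilon^{-2}\rceil,\qquad t=\Bigl\lceil C\varepsilon^{-2}\sqrt{\log(2\tau/\delta)}\Bigr\rceil,\qquad K=6\cdot2^{c_1b},\qquad B=K\tau+4t^2+1,$$
and $d=20t^2$. We have $\varepsilon^2h^2\ge Ch$ for $h\ge b$, and $\varepsilon^2t^2\ge C^2\varepsilon^{-2}\log(2\tau/\delta)$. Hence
$$\sum_{h\ge b}2^{(c+c_1)h}\exp(-2\varepsilon^2h^2)\le\frac12,\qquad 3\cdot2^{ct}\exp(-2\varepsilon^2t^2)\,B\le\frac{\delta}{2B},\tag{3}$$
and $4(6d+1)^2\exp(-2\varepsilon^2d)\le\delta/2$. Choose $C_0$ so that $n\ge13d$.

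Consider the following finite zero-sum game. The adversary chooses $S$ with $k(S)\le\tau$, and a value $p_w\in\{0,\frac12-\varepsilon\}$ for every word of length at most $n$. The learner chooses a deterministic decision tree on these words, with no repeated query, whose leaves output a word of length $n-d$ or give up. The learner *fails* unless it outputs a substring of $S$, and it pays
$$\mathbb EQ+\frac{2B}{\delta}\Pr[\text{failure}]-K\,k(S).$$

Fix a mixed strategy of the adversary, and let the learner play the algorithm of Lemma 4. Lemma 2 holds for each pure strategy, and so for the mixture. By (3), the sum in (2) is then at most $\frac12\mathbb EQ$. Using (1), we obtain
$$\mathbb EQ\le K\,\mathbb E\,k(S)+4t^2\le B.$$
By Lemma 2 and (3), the failure probability is at most $3\,\mathbb EX_t\le\delta/(2B)$. So the expected payment is at most $4t^2+1$.

By the minimax theorem, a single distribution over decision trees pays at most $4t^2+1$ against every pure strategy. It can be computed by linear programming, since we may assume that $\varepsilon$ and $\delta$ are rational. For a fixed $S$, every $\varepsilon$-noisy oracle is a mixture of pure strategies. Thus, for every admissible $S$ and every such oracle,
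$$\mathbb EQ\le K\,k(S)+4t^2+1,\qquad\Pr[\text{failure}]\le\delta/2.$$
Lemma 5 completes the reconstruction with $O(t^4)$ further queries. Its guarantee holds for all $u$ simultaneously, so it does not matter that $u$ depends on the errors. ∎

**Theorem 7.** *Let $\mathcal C$ be a compressor, $f\ge1$ and $n\ge C_0f$, for a suitable constant $C_0$. There is a randomized algorithm that, for every $S\in\{0,1\}^n$ and every $f$-lying oracle, asks $O(k(S))+2^{O(\sqrt f)}$ queries in expectation. It always returns $S$ if $\operatorname{per}(S)>f+1$.*

*Proof.* Take $b=1$ and $t=\lfloor\sqrt{2f}\rfloor+1$. No test of level $t$ is wrong, and $X_h\le2^{ch}f$ for all $h$. Consider a distribution of full support on the pairs formed by a string and a set of at most $f$ words of length at most $n$. Lemma 4 gives a decision tree that never fails. By (1) and (2), it satisfies $\mathbb EQ\le K\,\mathbb E\,k(S)+2^{O(\sqrt f)}$ for an absolute constant $K$.

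There are finitely many trees that never fail. By continuity, one of them satisfies this bound for any given distribution. Apply the minimax theorem to these trees, with payment $Q-K\,k(S)$. Then finish with Lemma 5 for $d=20t^2$. ∎

### Lower bounds

Even a truthful oracle must be asked $\Omega(\tau)$ queries for some member of any set of $2^\tau$ strings. We now show that the error term and the two exponential terms are also necessary. In parts 1 and 2 below, every $p_w$ equals $\frac12-\varepsilon$.

For $n\ge2\ell$ and $z\in\{0,1\}^\ell$, let $S_z$ be the prefix of length $n$ of $zzz\cdots$ with its last letter flipped. A suitable compressor encodes all these strings in $\ell+1$ bits. By (P2), $\operatorname{per}(S_z)\ge n-\ell$, so for large $n$ they are covered by Theorems 6 and 7.

**Theorem 8.**

1. *For $2\le\pi\le n/2$, every algorithm errs with probability at least $\frac12(1-2\varepsilon)^{2\pi}$ on some string of least period $\pi$, however many queries it asks.*
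2. *Let $\ell=\lfloor1/(256\varepsilon^2)\rfloor\ge24$. An algorithm that recovers every $S_z$ with probability at least $\frac12$ asks $2^{\Omega(1/\varepsilon^2)}$ queries in expectation for some $z$.*
3. *Let $\ell=\lfloor\sqrt f\rfloor$, with $f$ sufficiently large. An algorithm that recovers every $S_z$ from every $f$-lying oracle with probability at least $\frac12$ asks $2^{\Omega(\sqrt f)}$ queries in expectation on some instance.*

*Proof.* (1) Let $\operatorname{per}(S)=\pi$. Obtain $S'$ by continuing $S$ periodically for one letter and deleting its first letter. Then $S'\ne S$ and $\operatorname{per}(S')=\pi$. A word that occurs in just one of the two strings is a prefix of $S$ or a suffix of $S'$, and is longer than $n-\pi$. There are at most $2\pi$ such words. For each of them, the two answers can be coupled to agree with probability $1-2\varepsilon$. So the two oracles coincide with probability at least $(1-2\varepsilon)^{2\pi}$, and then the algorithm errs on one of the strings.

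(2) Choose $z$ uniformly. The string $S_z$ has at most $\ell^2$ substrings shorter than $\ell$. A fixed word of length $\ell$ occurs in it with probability at most $(\ell+1)2^{-\ell}$.

Put $q=\lfloor2^{\ell/4}\rfloor$ and stop the algorithm if it attempts more than $q$ queries. Let $F$ be the event that some query, or the output, begins with a substring of $S_z$ of length $\ell$. Success implies $F$.

Consider two modified oracles with the same noise. The first treats all words of length at least $\ell$ as absent. The second treats all words as absent. Let $P_1$ and $P_0$ be the corresponding joint laws of $z$, the coins and the table of answers. The first oracle agrees with the real one until $F$ happens, so $\Pr[F]=P_1(F)$. Under $P_0$ the run is independent of $z$, so
$$P_0(F)\le(q+1)(\ell+1)2^{-\ell}\le2^{-\ell/2}.$$
Given $z$, the two laws differ on at most $\ell^2$ independent answers. Their relative entropy thus satisfies
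$$D(P_1\|P_0)\le\ell^2\cdot2\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le16\varepsilon^2\ell^2\le\frac{\ell}{16}.$$
By data processing, $D(P_1\|P_0)\ge P_1(F)\log(1/P_0(F))-1$. Hence $P_1(F)\le\frac18+\frac2\ell\le\frac14$. The original algorithm therefore asks more than $q$ queries with probability at least $\frac14$.

(3) The oracle denies the at most $\ell^2\le f$ substrings shorter than $\ell$. All answers are then negative until the event $F$ of part 2 happens. So $\Pr[F]\le(q+1)(\ell+1)2^{-\ell}\le\frac14$, and we conclude as before. ∎

## 3. A feasible algorithm for the reconstruction

The algorithms of Section 2 solve an enormous linear program. We now use the same tests to obtain a polynomial running time for grammar-compressed strings. A *straight-line program* is an acyclic grammar that generates a single string and has two symbols on the right side of each rule. Its size is its number of rules.

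**Theorem 9.** *Fix $\varepsilon$. Let $0<\delta<1$, let $g\le n$ be a given upper bound on the size of a smallest straight-line program for $S$, and let $n\ge C_\varepsilon\log(2g/\delta)$ for a suitable constant $C_\varepsilon$. There is a deterministic algorithm, running in time polynomial in $n$ and $1/\delta$, that asks at most*
$$g\log^2n\cdot2^{O(\sqrt{\log(2g/\delta)})}$$
*queries to an $\varepsilon$-noisy oracle and returns $S$ with probability at least $1-\delta-\eta(S)$.*

We use tests of a single level $t$, to be chosen later, and put $R=6t^2$. A *call* on a word $v$ queries all tests in $\mathcal T_t(v)$, and *accepts* $v$ if one of them passes. Until the proof of the theorem, we assume that no queried test is wrong. Accepted words then occur in $S$. Conversely, a word is accepted if it has an occurrence with at least $4t^2$ letters on each side.

To *shift* a substring $w$ to the right is to replace it by an accepted right $t$-shift, if there is one. Shifting to the left is symmetric. By Lemma 3, shifting to the right fails only if every occurrence of $w$ is followed by fewer than $R$ letters. If both directions fail, then $|w|>n-2R$.

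### Sweeping with prefix queries

We use the following result of [5, Section 3]. A binary string $U$ of unknown length can be reconstructed deterministically, in polynomial time, with $O((g_U+1)\log(|U|+2))$ queries of the form "Is $y$ a prefix of $U$?". Here $g_U$ is the size of a smallest straight-line program for $U$. (The bound in [5] is stated for the number of phrases in the non-overlapping LZ77 parsing, which is $O(g_U+1)$.)

Every substring of $S$ is a concatenation of $O(g)$ letters and expansions of nonterminals. Hence $g_U=O(g)$ when $U$ is a substring of $S$ or the reverse of one.

**Lemma 10.** *Given a substring $w$ of $S$, one can find with $O(g\log n)$ calls a substring $wy$ each of whose occurrences has fewer than $R$ letters on at least one side.*

*Proof.* Run the prefix algorithm, maintaining the longest word $y$ answered positively so far. Initially $y$ is empty. Answer a query $y'$ positively if it is a prefix of $y$. Answer it negatively if it is incomparable with $y$, or if one of its prefixes has been answered negatively. Otherwise, answer according to a call on $wy'$.

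At every moment, the answers given so far are those of the prefix oracle for the current $y$, which is a substring of $S$. The algorithm therefore stops within $O(g\log n)$ queries and outputs $y$. To distinguish $y$ from $y0$ and $y1$, it must have asked both of these words. So $wy0$ and $wy1$ were both rejected by calls. An occurrence of $wy$ with at least $R$ letters on each side would have made one of them accepted. ∎

We call this operation a *right sweep*. Left sweeps are symmetric.

### Making progress

With a truthful oracle, one sweep in each direction recovers $S$. Here a sweep can stop early, because an occurrence near an end of $S$ leaves no room for tests. Shifts get us past such places, but they discard letters and may move us to a different occurrence. The next lemma shows that this cannot go on for long. Put $E=10R^6$.

**Lemma 11.** *Given a substring of length $\ell\ge100ER$, one can find a substring of length at least $1.1\ell$, or of length greater than $n-2R$, using $O(R^5)$ sweeps, $O(E)$ shifts and $O(\log n)$ other calls.*

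*Proof.* We stop whenever both shifts fail on the same word.

We first find a substring $xzy$ with $|x|=|y|=E$ and $|z|\ge\ell-4E$, such that no three occurrences of $z$ start within distance $\ell/4$ of one another. Let $v$ be the given word with $E$ letters removed from each end, and let $\pi=\operatorname{per}(v)$. If $\pi>\ell/4$, take $z=v$.

Otherwise, let $v_j$ be $v$ continued periodically by $j$ letters. A binary search finds $j$ such that $v_j$ occurs in $S$ and $v_{j+1}$ is rejected. Then no word of length $|v_j|+\pi+2R$ in the periodic continuation of $v$ occurs in $S$, since it would contain $v_{j+1}$ with $R$ letters on each side. There are two cases.

* If $\pi\ge3E$, take $xzy=v_j$. By (P1) and (P3), three close occurrences of $z$ would span a periodic substring of length at least $|v_j|-2E+2\pi\ge|v_j|+\pi+2R$. This is impossible.
* If $\pi<3E$, shift $v_j$ successfully $6E$ times, in any directions, and call the result $xzy$. The word $z$ contains at least $\ell/2$ consecutive letters of $v_j$. Since $|z|=|v_j|+4E\ge|v_j|+\pi+2R$, it does not have period $\pi$. By (P2), it has no period at most $\ell/4$.

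Starting from $xzy$, we now alternate right and left *passes*. A right pass repeats a right sweep followed by a right shift, until the shift fails. A left pass is symmetric. As long as the letters of $z$ remain intact, we keep writing the current word as $xzy$. We stop when $|xy|\ge\ell/5$, since the length is then at least $1.1\ell$.

Suppose that $|xy|<\ell/5$. If the current word has an occurrence preceded by fewer than $R$ letters, then $z$ has an occurrence preceded by fewer than $\ell/4$ letters. There are at most two such occurrences of $z$. So $|x|$ belongs to a fixed set $A$ of at most $2R$ integers. Likewise, an occurrence followed by fewer than $R$ letters forces $|y|$ into a fixed set $A'$ of at most $2R$ integers.

By Lemma 10, after each sweep we have $|x|\in A$ or $|y|\in A'$. Within a pass, both $|x|$ and $|y|$ change strictly monotonically from one sweep to the next. A pass therefore contains at most $4R$ shifts, and deletes at most $4Rt<R^2$ letters.

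A right pass ends with $|y|\in A'$, and a left pass ends with $|x|\in A$. At the end of every pass but the first, the length is thus $|z|+a+a'-i$ for some $a\in A$, $a'\in A'$ and $0\le i<R^2$. There are at most $4R^4$ such values. Each of these passes strictly increases the length, unless both shifts fail on the same word. So at most $4R^4+2$ passes are started. Together they delete fewer than $E$ letters, which shows inductively that $z$ does remain intact. ∎

*Proof of Theorem 9.* Start from the empty word and shift until the length reaches $100ER$. Then apply Lemma 11 repeatedly. Stop as soon as the length exceeds $n-2R$. This takes $O(\log n)$ applications of the lemma and at most $q=g\log^2n\cdot2^{O(t)}$ queries, in time $2^{O(t)}n^{O(1)}$. Abort the algorithm if it exceeds these bounds.

By Lemma 2, a wrong test is queried with probability at most $q\,2^{ct}\exp(-2\varepsilon^2t^2)$. Since $g\ge\log n$, this is at most $\delta/2$ for $t=\lceil C\sqrt{\log(2g/\delta)}\rceil$, where $C$ is large enough in terms of $\varepsilon$. Finally, apply Lemma 5 with $d=20t^2$. It adds $O(t^4)$ queries and at most $\delta/2+\eta(S)$ to the failure probability. ∎

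## 4. Conclusions and future work

For binary strings of known length, permanent random errors at a fixed rate below $\frac12$ change the expected number of queries needed for reconstruction only by a constant factor, apart from the unavoidable ambiguity of short periods. The factor is $2^{\Theta(1/\varepsilon^2)}$ in the worst case, whereas errors drawn afresh cost only a polynomial in $1/\varepsilon$. Similarly, $f$ permanent lies cost an additive $2^{\Theta(\sqrt f)}$.

Our lower bound for random errors charges only for finding a first long substring. We do not know whether the exponential cost must be paid more than once, that is, whether $O(\tau/\varepsilon^2)+2^{O(1/\varepsilon^2)}$ queries suffice. It is also open whether the bound $O(g\log n)$ of [5] can be matched exactly in polynomial time under permanent noise, and what the right dependence on the alphabet size is.
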